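# Cascading Hybrid Bandits with Hidden Topics: Learning a Near-Optimal List from Clicks Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In cascade hybrid bandits, an item attracts a user through its own relevance and through the topics that it adds to the list. The existing guarantee for this model takes the topic coverage of every item as input, and compares the learner with only a fraction of the optimal reward. We remove both restrictions. We consider $L$ items with unknown nonnegative relevance, lists of length $K$, and $d$ hidden topics with unknown probabilistic coverage and nonnegative weights of total at most one.

Our algorithm, CascadeLatent, finds an $\epsilon$-optimal list in $L^{O(\log(1/\epsilon))}$ steps when $d=O(\log L/\log\log L)$. When $d$ is polynomial in $L$, the same bound holds if $\log(1/\epsilon)\ge(\log L)^{\Omega(1)}$, and $L^{O((\log\log L)^2)}$ steps suffice for every fixed $\epsilon$. These bounds hold for all $K$. We also prove that $L^{\Omega(\log(1/\epsilon))}$ steps are necessary for small $\epsilon$ with $\log(1/\epsilon)=O(\min\{K,\sqrt d,\sqrt L\})$. For polynomial $d$ and the corresponding horizons $n$, the minimax regret is therefore $n^{1-\Theta(1/\log L)}$, up to a factor $L^{o(1)}$. The results count interactions with the user; the algorithm is not computationally efficient.

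## 1 Introduction

A good recommendation list contains items that are relevant and that do not repeat one another. Li, Feng and de Rijke [1] capture both requirements in *cascade hybrid bandits* (CHB). The user scans a list until the first click, and the attraction of an item is its relevance plus its gain in topic coverage. Their algorithm learns the user's preferences and competes with a fraction $\eta\le 1-1/e$ of the optimal click probability.

That guarantee assumes that the learner knows how likely each item is to cover each topic. Such numbers are rarely available. Even in the experiments of [1], the learner's coverage values are estimated from one group of users while the clicks are simulated from another. This raises a basic question: how many interactions does it take to find a nearly *optimal* list when the topics are hidden?

Known techniques suggest that the answer is enormous. Trying all lists costs about $L^K$ steps. Inclusion–exclusion lowers the exponent to roughly $\sqrt K$ [13, 14]. Moment methods for latent models have an exponent linear in the number $d$ of hidden components [10, 11].

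We show that the exponent is governed by the accuracy, and hardly at all by $K$ or $d$. Under the assumptions of Section 3.1, we make three contributions:

1. We propose CascadeLatent, which uses no item features. It finds an $\epsilon$-optimal list in $(3+\log K)^{O(d)}(L+d)^{O(\log(1/\epsilon))}$ steps.
2. We remove the exponential dependence on $d$ by a multi-scale argument. For polynomially many topics and fixed $\epsilon$, the cost is $L^{O((\log\log L)^2)}$. It is $L^{O(\log(1/\epsilon))}$ once $\log(1/\epsilon)$ exceeds any fixed positive power of $\log L$.
3. We prove a lower bound of $L^{\Omega(\log(1/\epsilon))}$ for small $\epsilon$ with $\log(1/\epsilon)=O(\min\{K,\sqrt d,\sqrt L\})$, and derive the corresponding regret bounds.

Section 2 recalls the model, and Section 3 presents the problem and the algorithm. Section 4 states and proves the guarantees. Section 5 discusses earlier work, and Section 6 concludes.

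## 2 Background

The items are $[L]=\{1,\dots,L\}$. A list $\mathcal R$ is a sequence of $K\le L$ distinct items, and $\mathcal R^k$ is the set of its first $k$ items. Logarithms are in base two.

### 2.1 Cascade model

In the cascade model [2, 3], the user examines positions in order. At position $k$ the user clicks and leaves with probability $\alpha_k(\mathcal R)$, and otherwise continues. The learner sees the position of the click, if there is one. The expected reward is
$$r(\mathcal R)=1-\prod_{k=1}^K(1-\alpha_k(\mathcal R)).$$

### 2.2 Hybrid attraction

Item $a$ has relevance $\ell_a$ and covers topic $j\in[d]$ with probability $x_a(j)$. Topic $j$ has weight $\theta_j$. The attraction probabilities of CHB are $\alpha_k(\mathcal R)=F(\mathcal R^k)-F(\mathcal R^{k-1})$, where
$$F(S)=\sum_{a\in S}\ell_a+\sum_{j=1}^d\theta_j\Big(1-\prod_{a\in S}(1-x_a(j))\Big).$$
In [1], $\ell_a$ is linear in known features. We do not need this.

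## 3 Algorithm

### 3.1 Problem formulation

Throughout, we assume
$$\ell_a\ge0,\qquad \theta_j\ge0,\qquad \sum_j\theta_j\le1,\qquad F(\{a\})\le1 .$$
Then $F$ is monotone and submodular, and every $\alpha_k$ lies in $[0,1]$. The learner knows only $L$, $K$ and $d$, and shows one list per step.

Let $r^*=\max_{\mathcal R}r(\mathcal R)$. A list is *$\epsilon$-optimal* if its reward is at least $r^*-\epsilon$. The regret $R(n)$ is $nr^*$ minus the expected number of clicks in $n$ steps. It involves no approximation factor. We write $M=L+d+16$.

### 3.2 Competing with the optimal list

To compete with $r^*$, we need upper bounds on $F(S)$ for sets that have never been shown. We obtain them by representing $F$ through a measure.

Let $\mu$ be a measure on a disjoint union of copies of $\{0,1\}^L$, called *pieces*, with coordinates $y_1,\dots,y_L$:

- Topic $j$ has a piece of mass $\theta_j$, on which the $y_a$ are independent Bernoulli variables with means $x_a(j)$.
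- Item $a$ has a piece of mass $\ell_a$, on which $y$ is the $a$-th unit vector.
- A last piece, on which $y=0$, brings the total mass to $M$.

There are at most $M$ pieces. We call the last two kinds *auxiliary*. For $|S|\le K$, define
$$N_S=\sum_{a\in S}y_a,\qquad q_S=\mathbb 1\{N_S=0\},\qquad u_S=1-N_S/K .$$
Then $F(S)=\mu(N_S\ge1)=M-\int q_S\,d\mu$. We write $\|e\|$ for the norm in $L^2(\mu)$, and set
$$\|e\|_S^2=\int(1+N_S)\,e^2\,d\mu .$$

Fix $\xi=\epsilon/48$. For any function $f$, let
$$Q_S(f)=\int\big[(1-f)^2+\xi^{-1}N_Sf^2\big]\,d\mu .$$
This quantity satisfies
$$\frac{F(S)}{1+\xi}\le Q_S(f)\le(1+\xi)F(S)+\frac2\xi\|f-q_S\|_S^2. \tag{1}$$
The first inequality holds because $\min_z\{(1-z)^2+z^2/\xi\}=1/(1+\xi)$. For the second, put $e=f-q_S$. Then $N_Sf^2=N_Se^2$ and $(1-f)^2\le(1+\xi)(1-q_S)+(1+1/\xi)e^2$.

Thus every $f$ certifies an upper bound on $F(S)$, and the bound is nearly tight when $f$ is close to $q_S$ in the weighted norm. Given upper bounds $U(S)$, we define the optimistic reward of a list as
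$$\bar r(\mathcal R)=\max\Big\{1-\prod_{k=1}^K(1-g_k):\ 1\ge g_1\ge\dots\ge g_K\ge0,\ \ \sum_{i\le k}g_i\le U(\mathcal R^k)\ \text{for all }k\Big\}.$$
The maximum of an empty set is taken to be zero.

### 3.3 CascadeLatent

The algorithm builds its certificates $f$ from the lists that it has already selected. The difficulty is the weight $1+N_S$, which depends on $S$ and can be as large as $K+1$. Bounding it by $K+1$ would put $\log K$ in the exponent. We avoid this with $J$ damping factors, each of which suppresses the error left by the previous stage.

**Parameters.** The inputs are $\epsilon,p\in(0,1/2]$ and an integer $0\le J\le\log\log M$. Let $C_0$ be a large absolute constant.

- If $J=0$, set $s=\lceil C_0\log(1/\epsilon)\rceil$ and $t_*=\lceil(3+\log K)^dM^{21s}\rceil$.
- If $J\ge1$, set $s=\lceil C_0\log(\epsilon^{-1}\log M)\rceil$, $b=(\log M)^{1/J}\ge2$ and $t_*=\lceil M^{21(s+Jb)}\rceil$.

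Let $\delta_0=2^{-s}$, and $\delta_i=\delta_{i-1}^{\,b}$ for $1\le i\le J$. Finally, let $B=t_*^{J+1}$ and $\zeta=\xi^2/(4KB^2)$.

**Probes.** Let $P$ be the polynomial of Lemma 1 below, which approximates $\mathbb 1\{N=0\}$. Put
$$P_S=P(N_S),\qquad h_{i,S}=u_S^{\lfloor\delta_{i-1}K\rfloor}\quad(1\le i\le J).$$
A *probe* of a family $\mathcal H$ of sets is a product $P_{T_0}h_{1,T_1}\cdots h_{J,T_J}$ with $T_0,\dots,T_J\in\mathcal H$. Let $\mathcal F(\mathcal H)$ consist of the linear combinations of probes whose coefficients have $\ell_1$ norm at most $B$. In particular, $\mathcal F(\emptyset)=\{0\}$.

**Algorithm 1 (CascadeLatent).**

1. If $K<2^{15}s$, compute an estimate $\hat F(S)$ within $\xi$ for every $|S|\le K$. Set $U=\hat F+\xi$ and return a maximizer of $\bar r$.
2. Otherwise set $\mathcal H=\emptyset$. For phases $t=1,\dots,t_*$:
   - Estimate $\int\psi\,d\mu$, $\int\psi\psi'\,d\mu$ and $\int y_a\psi\psi'\,d\mu$ within $\zeta$, for all probes $\psi,\psi'$ of $\mathcal H$ and all items $a$.
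   - Expand $Q_S(f)$ in the coefficients of $f$, and substitute these estimates to obtain $\hat Q_S(f)$.
   - Set $U(S)=(1+\xi)\big(\xi+\min_{f\in\mathcal F(\mathcal H)}\hat Q_S(f)\big)$.
   - Let $\mathcal R_t$ maximize $\bar r$, and add $\mathcal R_t^1,\dots,\mathcal R_t^K$ to $\mathcal H$.
3. Estimate each $r(\mathcal R_t)$ within $\epsilon/4$ and return the empirically best list.

Section 4.2 explains how the estimates are obtained from clicks. That procedure may come across an $\epsilon$-optimal list, in which case the algorithm returns it at once.

### 3.4 Computational complexity

The maximization of $\bar r$ is exhaustive, and we claim no efficient implementation. Even with known parameters, the problem contains maximum coverage, which is hard to approximate [19]. The constants are not optimized.

## 4 Analysis

### 4.1 Performance guarantee

**Theorem 1.** *Under the assumptions of Section 3.1, CascadeLatent returns an $\epsilon$-optimal list with probability at least $1-p$. It uses at most $\Gamma\log^2(2/p)$ steps, where*
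$$\Gamma=\begin{cases}(3+\log K)^{O(d)}\,M^{O(\log(1/\epsilon))}&\text{if }J=0,\\[2pt] M^{O\left(J\log(1/\epsilon)+J^2(\log M)^{1/J}\right)}&\text{if }1\le J\le\log\log M.\end{cases}$$
*The hidden constants are absolute.*

**Theorem 2.** *Let $L\ge2^{12}$, and let $k$ be an integer with*
$$2\le k\le k_{\max}:=\lfloor\min\{K,\sqrt d-1,\sqrt L\}\rfloor .$$
*Let $n\le L^{k/2}$. Every learner that uses at most $n$ steps returns a $2^{-6k-6}$-optimal list with probability at most $1/4$ on some instance. Every learner has $R(n)\ge2^{-6k-6}n$ on some instance. Both statements hold even if $\ell=0$ and $\theta$ is known.*

Let $R^*(n)$ be the minimax regret for a known horizon $n$.

**Corollary 3.** *Let $L\ge2^{12}$.*

1. *If $d=O(\log L/\log\log L)$, then $R^*(n)\le3\,n^{1-\Omega(1/\log L)}$.*
2. *If $d\le L^{O(1)}$, then $R^*(n)\le3\cdot2^{\sqrt{\log L}}\,n^{1-\Omega(1/\log L)}$.*
3. *If $k_{\max}\ge2$ and $n\le L^{k_{\max}/2}$, then $R^*(n)\ge2^{-18}\,n^{1-12/\log L}$.*

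We draw three consequences.

- **Fixed accuracy.** Taking $J=\lfloor\log\log M\rfloor$ gives $\Gamma=M^{O((\log\log M)^2)}$ for fixed $\epsilon$.
- **Tightness.** Theorem 1 gives $L^{O(\log(1/\epsilon))}$ when $d=O(\log L/\log\log L)$. With constant $J\ge1$, it does so when $d\le L^{O(1)}$ and $\log(1/\epsilon)\ge(\log L)^{1/J}$. Theorem 2 matches both for small $\epsilon$ with $\log(1/\epsilon)=O(k_{\max})$.
- **No polynomial rate.** No learner has regret $g(K,d)\,L^{C}n^{1-c}$ for absolute constants $C,c>0$ and a function $g$. To see this, fix $k>2C/c$ in Theorem 2 and let $L\to\infty$.

### 4.2 Proof of Theorem 1

We say that $\mathcal H$ *resolves* $S$ if some $f\in\mathcal F(\mathcal H)$ has $\|f-q_S\|_S\le\xi$. The core of the proof is the following statement, which we prove in Section 4.3.

**Proposition 4.** *Let $K\ge2^{15}s$. In every sequence of $t_*$ sets of size at most $K$, some set is resolved by its predecessors.*

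We need three more facts. The first keeps all measurements within the list length.

**Lemma 1.** *If $K\ge2^{15}s$, there is a polynomial $P$ of degree at most $K/4$ with $P(0)=1$, $P(1)=0$ and*
$$|P(N)|\le\delta_0^2\,e^{-N/16}\qquad(N=1,\dots,K).$$
*Its coefficients in powers of $u=1-N/K$ have $\ell_1$ norm $M^{O(s)}$.*

*Proof.* Let $\mathsf T$ be the Chebyshev polynomial of degree $2^{10}$. Put $z_0=\exp(-2^{-14})$ and $\tau(z)=\mathsf T(z/z_0)/\mathsf T(1/z_0)$. Since $\mathsf T$ is convex on $[1,\infty)$ and $\mathsf T'(1)=2^{20}$, we have $\mathsf T(1/z_0)\ge64$. Hence $\tau(1)=1$ and $|\tau|\le1/64$ on $[0,z_0]$. Define
$$P(N)=u^{\lceil K/8\rceil}\;\tau\big(u^{\lceil K/(2^{14}s)\rceil}\big)^s\;\prod_{i=1}^s\Big(1-\frac Ni\Big).$$
Its degree is at most $K/8+K/16+1025s+1\le K/4$. It equals one at $0$ and vanishes at $1,\dots,s$.

For $N>s$, the three factors have absolute values at most $e^{-N/8}$, $64^{-s}$ and $N^s/s!\le16^se^{N/16}$. Their product is $4^{-s}e^{-N/16}$.

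Each $1-N/i$ has coefficient norm at most $2K$ in $u$, and $\tau$ has constant coefficient norm. The norm is submultiplicative, which gives the last claim. ∎

**Lemma 2.** *Let $|T|\le K$ and $\zeta',p'\in(0,1/2]$. In $\mathrm{poly}(K,1/\epsilon,1/\zeta')\log(1/p')$ steps, with probability at least $1-p'$, one can either find an $\epsilon$-optimal list or estimate $F(T)$ within $\zeta'$.*

*Proof.* Show a fixed list that starts with $T$ for $n'$ steps. If fewer than $\epsilon n'/2$ steps have no click, return this list. Otherwise every position was examined at least $\epsilon n'/2$ times. Estimate each $\alpha_k$ from its first $\lceil\epsilon n'/2\rceil$ examinations, and sum over $k\le|T|$.

Successive examinations of a position can be viewed as draws from a fixed i.i.d. sequence. By Hoeffding's inequality, an $n'$ of the stated size makes the no-click frequency accurate to $\epsilon/2$ and each estimate accurate to $\zeta'/K$, with probability at least $1-p'$. A returned list then has reward at least $1-\epsilon$. ∎

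**Lemma 3.** *Suppose that $U(S)\ge F(S)$ for all $|S|\le K$, and let $\mathcal R$ maximize $\bar r$. If $\kappa>0$ and $U(\mathcal R^k)\le(1+\kappa)F(\mathcal R^k)+\kappa$ for all $k$, then $r(\mathcal R)\ge r^*-3\kappa$.*

*Proof.* Among optimal lists, take one whose attraction vector is lexicographically largest. Suppose that $\alpha_k<\alpha_{k+1}$, and swap these two items. The sum of their attractions is unchanged, as are all other attractions. By submodularity, the new $\alpha_k$ is at least the old $\alpha_{k+1}$. So the reward does not decrease and the vector increases lexicographically, a contradiction.

This list therefore has nonincreasing attractions, which are feasible in the definition of $\bar r$. It follows that $\bar r(\mathcal R)\ge r^*$.

Now let $\alpha$ be the attraction vector of $\mathcal R$, and let $g$ attain $\bar r(\mathcal R)$. Put $g'=g/(1+\kappa)$ and $\kappa'=\kappa/(1+\kappa)\le1-g_1'$. Every partial sum of $g'-\alpha$ is at most $\kappa'$. The weights $1/(1-g_k')$ are positive and nonincreasing, so summation by parts gives
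$$\prod_k\frac{1-\alpha_k}{1-g_k'}\le\exp\sum_k\frac{g_k'-\alpha_k}{1-g_k'}\le\exp\frac{\kappa'}{1-g_1'}\le1+\frac{2\kappa'}{1-g_1'} .$$
Thus $r(\mathcal R)\ge1-\prod_k(1-g_k')-2\kappa$. The function $c\mapsto1-\prod_k(1-cg_k)$ is concave on $[0,1]$ and vanishes at zero. Hence $1-\prod_k(1-g'_k)\ge\bar r(\mathcal R)/(1+\kappa)\ge r^*-\kappa$. ∎

*Proof of Theorem 1.* If $K<2^{15}s$, there are $M^{O(s)}$ sets to measure, and Lemmas 2 and 3 give the claim. Assume from now on that $K\ge2^{15}s$.

**Estimation.** The function $u_S$ is a convex combination of $q_\emptyset$ and the $q_{\{a\}}$. Also $q_Tq_{T'}=q_{T\cup T'}$ and $y_a=q_\emptyset-q_{\{a\}}$. A probe is therefore a combination of functions $q_T$ with $|T|\le K/4+2\delta_0K\le K/3$.

By Lemma 1, every integrand in step 2 has a known expansion $\sum_Tw_Tq_T$ with $|T|\le2K/3+1\le K$ and $W=\sum_T|w_T|\le M^{O(s)}$. Its integral is $\sum_Tw_T(M-F(T))$.

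To estimate this sum, draw sets $T$ with probabilities $|w_T|/W$. Estimate each $F(T)$ within $\zeta/(2W)$ by Lemma 2, and average $W\operatorname{sign}(w_T)(M-\hat F(T))$. By Hoeffding's inequality, $\mathrm{poly}(W,M,1/\zeta)\log(1/p')$ draws make the sampling error at most $\zeta/2$ with probability $1-p'$.

There are $t_*$ phases and at most $(Kt_*)^{J+1}$ probes. By a union bound, all estimates are correct with probability at least $1-p$ at a total cost of
$$(Kt_*)^{O(J+1)}M^{O(s)}\log^2(2/p)$$
steps. This is the stated bound, because $\log\log M=J\log b\le Jb$ for $J\ge1$.

**Correctness.** On this event, a list returned early is $\epsilon$-optimal. Otherwise, in every phase and for all $S$ and $f\in\mathcal F(\mathcal H)$,
$$|\hat Q_S(f)-Q_S(f)|\le\zeta\,(2B+B^2+KB^2/\xi)\le\xi .$$
By (1), $U(S)\ge F(S)$ for every $S$. If $\mathcal H$ resolves $S$, then (1) also gives
$$U(S)\le(1+\xi)\big((1+\xi)F(S)+4\xi\big)\le(1+8\xi)F(S)+8\xi .$$

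Suppose that every $\mathcal R_t$ had a prefix that was unresolved at the start of phase $t$. These $t_*$ prefixes would contradict Proposition 4. So in some phase all prefixes of $\mathcal R_t$ are resolved, and Lemma 3 gives $r(\mathcal R_t)\ge r^*-24\xi=r^*-\epsilon/2$. Step 3 loses at most another $\epsilon/2$. ∎

### 4.3 Proof of Proposition 4

We first show that vectors near a small subspace soon approximate one another. Call a linear combination *short* if its coefficients have $\ell_2$ norm at most $3$.

**Lemma 4.** *Let $v_1,\dots,v_t$ be vectors of norm at most $\nu$ in a Hilbert space, each within $\delta$ of one subspace of dimension at most $D$. If no $v_i$ is within $3\delta$ of a short combination of its predecessors, then $t\le D\nu^2/\delta^2$.*

*Proof.* Scale so that $\delta=1$, and let $G$ be the Gram matrix. Append the $i$-th unit vector of $\mathbb R^t$ to $v_i$. The new vectors have Gram matrix $I+G$. The squared distance of the $i$-th one from the span of its predecessors is
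$$1+\min_c\Big\{\big\|v_i-\sum_{l<i}c_lv_l\big\|^2+\|c\|_2^2\Big\}\ge10 .$$
Hence $\det(I+G)\ge10^t$.

Projecting on the subspace and on its complement gives $G=G_1+G_2$ with both terms positive semidefinite. Here $G_1$ has rank at most $D$ and trace at most $t\nu^2$, and $G_2$ has trace at most $t$. Therefore
$$10^t\le\det(I+G_1)\det(I+G_2)\le(1+t\nu^2/D)^D\,2^t .$$
With $z=t/D$, we obtain $1+z^2\le5^z\le1+z\nu^2$, so $z\le\nu^2$. ∎

Let $V_D$ be the space of functions that agree on each piece with some polynomial in $y$ of degree at most $D$. Its dimension is at most $M^{D+1}$. This space depends on the hidden pieces and is used only in the analysis.

Fix a topic $j$, write $x_a=x_a(j)$, and let $\lambda_j(S)=\sum_{a\in S}x_a$. Expand functions on this piece in the orthonormal basis $\prod_{a\in I}(y_a-x_a)/\sqrt{x_a(1-x_a)}$, omitting deterministic coordinates. Denote the coefficients of $e$ by $\hat e_j(I)$. Since $q_S=\prod_{a\in S}(1-y_a)$,
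$$\sum_I(3/2)^{|I|}\,\hat q_{S,j}(I)^2=\prod_{a\in S}(1-x_a)(1+x_a/2)\le e^{-\lambda_j(S)/2}. \tag{2}$$

On an auxiliary piece, $y$ is constant and $N_S\le1$, so $P_S=q_S$ there. The topic pieces have total mass at most one. Lemma 1 and (2) now give
$$\|P_S-q_S\|\le\delta_0^2,\qquad \operatorname{dist}(P_S,V_{5s})\le\delta_0^2+(2/3)^{5s/2}\le\delta_0 . \tag{3}$$

#### The case $J=0$

We group the sets so that one Hilbert norm dominates $\|\cdot\|_S$ throughout each group. The *profile* of $S$ is $(w_1,\dots,w_d)$, where $w_j$ is the least power of two that is at least $1+\lambda_j(S)$. There are at most $(3+\log K)^d$ profiles, so one of them occurs at least $M^{21s}$ times. For this profile, define
$$\|e\|_*^2=2\int_{\text{auxiliary}}e^2\,d\mu+2\sum_j\theta_j\sum_I(w_j+|I|)\,\hat e_j(I)^2 .$$

On a topic piece, let $\mathbb E_a$ and $\operatorname{Var}_a$ act on $y_a$ alone. From $y_ae^2\le2y_a(\mathbb E_ae)^2+2(e-\mathbb E_ae)^2$ we get
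$$\mathbb E[y_ae^2]\le2x_a\mathbb Ee^2+2\,\mathbb E\operatorname{Var}_ae .$$
Moreover, $\sum_a\mathbb E\operatorname{Var}_ae=\sum_I|I|\hat e_j(I)^2$. Summing over $a\in S$ shows that $\|e\|_S\le\|e\|_*$ for every $S$ with this profile.

Take such an $S$, and write $\lambda=\lambda_j(S)$, so that $w_j\le2+2\lambda$. Independence gives $\mathbb E\exp(-N_S/8)\le\exp(-\lambda/16)$. For $e=P_S-q_S$, Lemma 1 then yields
$$w_j\mathbb Ee^2\le(2+2\lambda)\,\delta_0^2\exp(-\lambda/16)=O(\delta_0^2),$$
$$\sum_a\mathbb E\operatorname{Var}_ae\le4\delta_0^2\sum_{a\in S}x_a\,\mathbb E\exp(-N_{S\setminus\{a\}}/8)\le5\delta_0^2\lambda\exp(-\lambda/16)=O(\delta_0^2).$$

By (2), for every $D\ge0$,
$$\sum_{|I|\ge D}(w_j+|I|)\,\hat q_{S,j}(I)^2\le\exp(-\lambda/2)\max_{l\ge D}\,(2+2\lambda+l)(2/3)^l=O\big((3/4)^D\big).$$
Use this with $D=0$ and $D=5s$, noting that $(3/4)^5<1/4$. We obtain an absolute constant $C$ with
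$$\|P_S-q_S\|_*\le C\delta_0,\qquad\operatorname{dist}_*(P_S,V_{5s})\le C\delta_0,\qquad\|P_S\|_*\le C\sqrt M .$$

Since $M^{21s}>M^{5s+2}4^s$, Lemma 4 gives a set $S$ and a short combination $f$ of earlier functions $P_T$ with $\|f-P_S\|_*\le3C\delta_0$. The coefficients of $f$ have $\ell_1$ norm at most $3\sqrt{t_*}\le B$. Also $\|f-q_S\|_S\le4C\delta_0\le\xi$ when $C_0$ is large. So $S$ is resolved.

#### The case $J\ge1$

With many topics there are too many profiles. We use instead that a slowly decaying damping factor is extremely close to a low-degree polynomial on each topic.

**Lemma 5.** *Let $N$ be a sum of at most $K$ independent Bernoulli variables. Let $h(v)=(1-v/K)^k$ for an integer $0\le k\le\rho K$, where $\rho\le1$. Let $m\ge1$ be an integer and let $0<\Lambda\le1/\rho$. There is a polynomial $g$ of degree less than $2m$ such that $|h(N)-g(N)|\le K^m$ always, and*
$$|h(N)-g(N)|\le5(16\rho\Lambda)^{m/2}$$
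*with probability at least $1-2e^{-\Lambda}$.*

*Proof.* Let $\lambda=\mathbb EN$. If $k<2m$, take $g=h$. If $\lambda=0$, take $g=1$. Otherwise put $\rho'=k/K$. On $[0,K]$ we have $|h^{(m)}(v)|\le\rho'^me^{-\rho'v/2}$.

Apply Markov's inequality to $\mathbb Ez^N\le e^{\lambda(z-1)}$ with $z=\sqrt{v/\lambda}$, and use $\ln z\ge1-1/z$. This bounds the tail of $N$ beyond $v$, on either side of $\lambda$, by $\exp(-(\sqrt v-\sqrt\lambda)^2)$. So with probability at least $1-2e^{-\Lambda}$, the variable $N$ lies in the interval
$$[v_0,v_1]=\{v\in[0,K]:|\sqrt v-\sqrt\lambda|\le\sqrt\Lambda\}.$$
Its length is at most $4\sqrt{v_0\Lambda}+4\Lambda$.

Let $g$ be the Taylor polynomial of $h$ at $v_0$ of degree $m-1$. The remainder is at most $K^m$ on $[0,K]$. Put $w=\sqrt{\rho'v_0}$ and $\sigma=\sqrt{\rho\Lambda}\le1$, so that $\rho'(v_1-v_0)\le4\sigma(w+1)$. On $[v_0,v_1]$ the remainder is at most
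$$(4\sigma)^m\frac{(w+1)^m}{m!}e^{-w^2/2}\le(4\sigma)^me^{w+1-w^2/2}\le5(4\sigma)^m .\qquad∎$$

**A selection process.** For the analysis, maintain lists $\mathcal V_0,\dots,\mathcal V_J$ of functions, initially empty. Process the sets of the sequence in order. For a set $S$, start with $v_0=P_S$. At stage $i=0,\dots,J$:

- If some short combination $f_i$ of $\mathcal V_i$ has $\|f_i-v_i\|\le3\delta_i$, then $S$ *passes* the stage. If $i<J$, continue with $v_{i+1}=h_{i+1,S}\,f_i$.
- Otherwise append $v_i$ to $\mathcal V_i$ and move to the next set.

We show that the lists stay small, so that some set passes all stages, and then that such a set is resolved.

We have $|P_S|\le1$, $0\le h_{i,S}\le1$ and $3\sum_i\delta_i\le1$. Hence all $v_i$ and $f_i$ have norm at most $2\sqrt M$, and their restrictions to the topic pieces have norm at most $2$.

Let $n_i$ be the final size of $\mathcal V_i$. By induction, $f_i$ is a combination of products $P_{T_0}h_{1,T_1}\cdots h_{i,T_i}$ of *earlier* sets, with coefficient $\ell_1$ norm at most $\prod_{l\le i}3\sqrt{n_l}$. If $n_0,\dots,n_i\le t_*$, this is at most $B$, and so $|f_i|\le B$ everywhere.

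**The lists stay small.** Let $m=\lceil8b\rceil\le9b$. We claim that
$$n_0\le M^{5s+3}\delta_0^{-2},\qquad n_i\le n_{i-1}M^{2m+2}\delta_i^{-2}\quad(1\le i\le J). \tag{4}$$
Note that $\delta_J=M^{-s}$ and $\prod_{l\le J}\delta_l^{-2}\le\delta_J^{-4}$. So once (4) holds up to index $i$, it implies
$$n_i\le M^{9s+3+19Jb}<t_*/(J+1). \tag{5}$$

The bound on $n_0$ follows from (3) and Lemma 4. Let $i\ge1$, and assume (4) for smaller indices. Then $|f_{i-1}|\le B$.

Apply Lemma 5 on each topic to $h_{i,S}$, with $\rho=\delta_{i-1}$ and $\Lambda=\delta_0^{-1/2}/16$. On the auxiliary pieces $h_{i,S}$ is constant and needs no approximation. We obtain $g\in V_{2m-1}$ with
$$\|v_i-gf_{i-1}\|\le10\,(16\rho\Lambda)^{m/2}+\sqrt2\,K^mB\,e^{-\Lambda/2}.$$

Since $16\rho\Lambda\le\rho^{1/2}$, the first term is at most $10\rho^{2b}=10\delta_i^2\le\delta_i/2$. For the second term, we have
$$\ln(4K^mB/\delta_J)=O\big(J(s+Jb)\log M\big)=O(s\log^4M)=O(s\,2^{4s/C_0}),$$
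with constants independent of $C_0$. On the other hand, $\Lambda=2^{s/2-4}$ and $s\ge C_0$. For large $C_0$, the second term is therefore at most $\delta_J/2\le\delta_i/2$.

Thus every member of $\mathcal V_i$ is within $\delta_i$ of
$$\operatorname{span}\{gv:\ g\in V_{2m-1},\ v\text{ in the final list }\mathcal V_{i-1}\}.$$
This space has dimension at most $M^{2m}n_{i-1}$. Lemma 4 with $\nu^2=4M\le M^2$ proves (4). (If $n_{i-1}=0$, every $v_i$ is zero and $n_i=0$.)

**A set that passes is resolved.** By (5), fewer than $t_*$ sets fail a stage. Some $S$ therefore passes all stages, and its $f_J$ belongs to $\mathcal F$ of its predecessors.

Put $e_0=f_0-q_S$ and $e_i=f_i-v_i$ for $i\ge1$. By (3) and the passing rule, $\|e_i\|\le4\delta_i$. Since $q_Sh_{i,S}=q_S$,
$$f_J-q_S=\sum_{i=0}^Je_i\prod_{l=i+1}^Jh_{l,S}.$$

The inequality $z(1-z)^k\le1/(k+1)$ on $[0,1]$ gives $N_Sh_{i+1,S}\le1/\delta_i$. Hence $(1+N_S)h_{i+1,S}^2\le2/\delta_i$ for $i<J$. The last error has no damping factor, but $1+N_S\le2K\le2/\delta_J$. Consequently
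$$\|f_J-q_S\|_S\le\sum_{i=0}^J4\delta_i\sqrt{2/\delta_i}\le12\sqrt{\delta_0}\le\xi$$
for large $C_0$. This proves Proposition 4. ∎

### 4.4 Proof of Theorem 2

We hide a set $A$ of $k$ items that affects the clicks only when all of its members are shown. The construction adapts the moment-matching idea of Chen and Moitra [10].

**The instances.** Let $\ell=0$. Use $(k+1)^2$ topics, indexed by $(i,j)$ with $0\le i\le k$ and $1\le j\le k+1$, and give any other topics weight zero. For $c\in[k]$, define
$$\pi_{ij}=\binom ki2^{-k}\,2^{-\min\{j,k\}},\qquad v_c(i,j)=\begin{cases}i/k&c<j,\\-i/k&c=j,\\0&c>j.\end{cases}$$
Then $\pi$ is a probability distribution. Given $i$, the events $j=c$ and $j>c$ both have probability $2^{-c}$. Taking $c=\max I$ shows that $\prod_{c'\in I}v_{c'}$ has mean zero for every nonempty $I\subseteq[k]$.

Set $\theta_{ij}=\pi_{ij}$ for $j\le k$, and $\theta_{i,k+1}=(1-(-1)^{k-i})\pi_{i,k+1}\ge0$. Let $\gamma=4^{-k}k!/k^k$, which lies in $[(4e)^{-k},4^{-k}]$. The formula for $k$-th finite differences gives
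$$\sum_{i,j}\theta_{ij}\prod_{c\in I}v_c(i,j)=\mathbb 1\{I=\emptyset\}-4^{-k}\sum_i(-1)^{k-i}\binom ki\Big(\frac ik\Big)^{|I|}=\mathbb 1\{I=\emptyset\}-\gamma\,\mathbb 1\{I=[k]\}.$$
In particular, $\theta$ sums to one.

In the instance for $A=\{a_1<\dots<a_k\}$, item $a_c$ has coverage $(1-v_c)/2$. Every other item covers each topic with probability $1/2$. Expanding the product in $F$ gives
$$F(S)=1-2^{-|S|}\big(1-\gamma\,\mathbb 1\{A\subseteq S\}\big).$$
In the *null* instance all coverage probabilities are $1/2$. There every list has $\alpha_i=2^{-i}$ and the same reward $r_0\le3/4$.

**Rewards.** Let $l$ be the position at which a list completes $A$, with $l=\infty$ if it never does. The attractions are $2^{-i}$ for $i<l$, then $2^{-l}(1+\gamma)$ at $l$, and $2^{-i}(1-\gamma)$ for $i>l$. Only one attraction exceeds its null value, so $r\le r_0+\gamma2^{-l}$.

For $l=k$, we use $\sum_{i>k}(2^i-1)^{-1}\le2/(2^{k+1}-1)$ to get
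$$\frac{1-r}{1-r_0}=\Big(1-\frac\gamma{2^k-1}\Big)\prod_{i=k+1}^K\Big(1+\frac\gamma{2^i-1}\Big)\le\exp\Big(-\frac{\gamma4^{-k}}2\Big).$$
Let $\Delta=\gamma4^{-k}/64\ge2^{-6k-6}$. Then $r^*\ge r_0+4\Delta$. Call a list *good* if it contains $A$ in its first $2k+4$ positions. Any other list has reward at most $r_0+2\Delta$, and so loses at least $2\Delta$.

**Information.** Let $\mathbb P_0$ and $\mathbb P_A$ be the laws of the $n$-step interaction. For Bernoulli distributions, $\mathrm{kl}(z,z')\le(z-z')^2/(z'(1-z'))$. A list that completes $A$ at position $l$ therefore contributes at most $\sum_{i\ge l}4\gamma^22^{-i}=8\gamma^22^{-l}$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_A)$.

A list completes $\binom{l-1}{k-1}$ sets at position $l$, and $\sum_{l\ge k}\binom{l-1}{k-1}2^{-l}=1$. Also $\binom Lk\ge L^{k/2}\ge n$. For uniformly random $A$, the chain rule gives
$$\mathbb E_A\,\mathrm{KL}(\mathbb P_0\|\mathbb P_A)\le 8\gamma^2n\Big/\binom Lk\le\frac1{32}.$$
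By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$.

A fixed list is good for at most a fraction $2^{2k+4}/L^{k/2}\le1/16$ of the sets $A$. Hence the output of the learner, and likewise the list shown at any fixed step, is good with average probability less than $1/4$. The first claim follows. The average regret is at least $\frac34\cdot2\Delta n$, which gives the second. ∎

### 4.5 Proof of Corollary 3

For part 1 take $J=0$ and $\omega=0$. For part 2 take $J=2$ and $\omega=\sqrt{\log L}$. Run CascadeLatent with $p=\epsilon$, and then repeat its output. By Theorem 1, for a suitable constant $C$ the run takes at most $\epsilon L^{C(\log(1/\epsilon)+\omega)}$ steps.

Choose $\epsilon=2^\omega n^{-1/(C\log L)}$, so that this bound equals $\epsilon n$. The run, the suboptimality of its output, and its failure probability each cost at most $\epsilon n$. If $\epsilon>1/2$, the bound $3\epsilon n$ is trivial.

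For part 3, apply Theorem 2 with $k=\max\{2,\lceil2\log n/\log L\rceil\}$. ∎

## 5 Related Work

**Known features.** Cascading bandits were studied by Kveton et al. [3]. Submodular diversity with known topics was treated in [4, 5] and combined with relevance in [1]; these three papers bound scaled regret. Vial et al. [6] and Liu et al. [7] sharpened the dependence on $K$ when attraction does not depend on the other items shown.

**Unknown diversity.** Ranked bandits [8] need no features, but compete with a $1-1/e$ fraction of the optimum. For general submodular functions, beating this ratio by a constant takes exponentially many queries [20]. Simchowitz et al. [9] prove strong lower bounds for finding the best set under arbitrary correlations. Chakrabarty and Huang [12] reconstruct a coverage function from exact queries of unrestricted size, at a cost proportional to its universe. A single probabilistic topic can already have a universe of size exponential in $L$.

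**Latent mixtures.** The closest results concern mixtures of product distributions. Chen and Moitra [10] identify $d$ components from moments of order $O(d)$, and construct mixtures that match moments up to order $\Omega(\sqrt d)$. Kwon et al. [11] turn these ideas into upper and lower exponents of order $d$ and $\sqrt d$ for decision problems with latent rewards. Theorem 2 follows the same planting scheme. Its signal is $2^{-O(k)}$, whereas the bound in [10] is stated for accuracy $k^{-\Theta(k)}$. This is what yields the exponent $\log(1/\epsilon)$.

**Techniques.** Lemma 1 uses the devices of approximate inclusion–exclusion [13, 14]. Turning an $L^2$ approximation into a one-sided bound, as in (1), follows an idea of Bazzi [15] and Razborov [16]. Lemma 4 is a form of greedy reduced-basis selection [17], proved with the determinant potential of linear bandits [18]. The rapidly shrinking errors in Section 4.3 resemble a Nash–Moser iteration. To our knowledge, the control of the set-dependent norm in Proposition 4 and the resulting upper bounds are new.

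## 6 Conclusion

In CHB with nonnegative relevance and normalized topic weights, a nearly optimal list can be learned without topic labels. In the ranges identified in Section 4.1, the cost is $L^{\Theta(\log(1/\epsilon))}$ steps, with an exponent that does not grow with the list length or the number of topics.

Two gaps remain. For fixed $\epsilon$ and polynomially many topics, we do not know whether $L^{O((\log\log L)^2)}$ can be made polynomial. When $\log(1/\epsilon)$ is much larger than $\sqrt d$, our lower bound stops growing, and the right exponent is open.
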